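# Mean-Field Actor-Critic without an Error Floor: Exact Convergence at Fixed Scale and Fixed Timescale Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Chen, Yang, Jordan and Wang (2021) analyzed an actor-critic method whose critic follows a Wasserstein semigradient flow and whose actor follows replicator dynamics. Their guarantee relies on repeated restarts of the critic and has an error floor. The floor vanishes only when the network scale $\alpha$ and the timescale ratio $\eta$ tend to infinity, and in that limit the representation stops moving. We remove the floor. We keep both flows, fix $\alpha$ and $\eta$ at sufficiently large constants, and never restart. Instead, an arbitrarily small fraction of the neurons waits at initialization and is released in groups of increasing weight variance, with $O(\log\log T)$ releases by time $T$. For smooth activations such as $\tanh$ and smooth Markov decision processes on regular domains, we prove that the uniform error of the critic is integrable over all time. Hence the policy at time $T$ is $\tilde O(1/T)$-optimal at every state, as it would be with an exact critic. The critic converges to a network that represents the optimal action value function exactly.

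## 1 Introduction

An actor-critic (AC) method improves a policy using a value estimate that is learned at the same time. When the estimate is a neural network trained by temporal-difference (TD) learning, its features change during training. This is a main reason to use a network. It is also a main difficulty for the analysis, because TD learning is not a gradient method and can diverge with nonlinear models (Tsitsiklis and Van Roy, 1997).

Zhang et al. (2021) studied this problem for an infinitely wide two-layer critic with output scale $\alpha$, running $\eta$ times faster than a proximal policy optimization (PPO) actor. Their main result, Theorem 4.6, states that

$$
\frac1T\int_0^T\big(J(\pi^*)-J(\pi_t)\big)\,dt\le\frac{\zeta}{T}+O\Big(\kappa\sqrt{\alpha^{-1}+\alpha^{1/2}\eta^{-1}+(\eta T)^{-1}}\Big).\tag{1.1}
$$

Here $J$ is the expected return, $\zeta$ is a Kullback-Leibler (KL) divergence, and $\kappa$ is a concentrability coefficient. The critic is reset whenever it moves a distance of order $1/\alpha$ from its initialization, and the bound on the number of resets is linear in $T$.

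For fixed $\alpha$ and $\eta$, the right side of (1.1) does not tend to zero. To certify accuracy $\epsilon$ it requires $\alpha\gtrsim\epsilon^{-2}$ and $\eta\gtrsim\epsilon^{-3}$, which confines the representation to a ball of radius $O(\epsilon^2)$. This raises the following question.

> *Can mean-field AC converge to the optimal value with $\alpha$ and $\eta$ fixed, while keeping the representation it has learned?*

We show that it can, once the restarts are replaced by a milder device. A fraction $1-p$ of the neurons has the standard Gaussian initialization, where $p>0$ is arbitrary. The others form a reserve of Gaussian groups with increasing variances. Each group contributes nothing until its release, and afterwards it follows the same TD flow as all other active neurons. No neuron is reset, projected or regularized.

For all sufficiently large constants $\alpha\ge\eta$, Theorem 4.6 below gives

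$$
\frac1T\int_0^T\big(J(\pi^*)-J(\pi_t)\big)\,dt\le\frac{\zeta+1}{(1-\gamma)T}\qquad\text{for every }T>0.
$$

It also bounds the suboptimality of the last policy at every state. That bound is $O(1/T)$ for finite action sets and $O(\log T/T)$ for continuous ones, where $\zeta$ and $\kappa$ are typically infinite. The parameter distribution converges, and its limit is at distance at least $c/\alpha$ from the initialization unless $Q^*=0$.

Our hypotheses differ from those of (1.1) in both directions. We need more derivatives of the activation, regular state and action spaces, and a base distribution and initial policy that dominate the uniform distribution. In return, smoothness of the reward and the transition kernel replaces the network representation, chi-squared and Sobolev conditions of Zhang et al. (2021). Their example of a $\tanh$ network is covered.

The proof is a Nash-Moser iteration (Nash, 1956; Moser, 1966) carried out by the TD flow itself. It has three ingredients.

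1. A small smooth error can be cancelled by a small displacement of fresh neurons whose weights are large enough to resolve it.
2. The nonlinear error caused by this displacement is quadratically small, so each stage ends with a much smaller error than it started with.
3. The value of the policy is almost monotone in time, so the target of the critic moves little within a stage. This is what allows $\eta$ to stay fixed.

**Related Work.** The closest work is Zhang et al. (2021), from which we take the network, both flows, the sampling distribution and the monotonicity estimate of Lemma C.1. It builds on the analysis of TD learning by Zhang et al. (2020). Agazzi and Lu (2019) obtain exact convergence of lazy TD learning for a fixed policy and a finite state space.

Later mean-field results add noise. Yamamoto et al. (2024) use Langevin dynamics with a proximal inner loop and treat a regularized problem. Settai et al. (2026) prove that noisy semigradient TD converges when the regularization is strong enough, to a limit with a regularization bias. Neither needs a large $\alpha$. Without noise, Chizat et al. (2026) prove local convergence rates for shallow ReLU networks in supervised learning, where the dynamics is a gradient flow.

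Analyses of neural AC near initialization have errors that vanish only as the width grows, with a scaling that suppresses feature movement (Fu et al., 2020; Cayci et al., 2022; Naskar and Aggarwal, 2026). They handle sampling noise, which we do not. For linear critics, Olshevsky and Gharesifard (2023) treat a fixed timescale ratio by a small-gain argument. Zorba et al. (2026) treat general spaces, with a single-loop error term proportional to the stepsize ratio. Both assume a spectral gap, which our critic lacks. We know of no earlier proof of exact global convergence for a semigradient neural AC method at fixed scale on a continuous state space.

Adding fresh units during training is an established idea. It appears in cascade-correlation (Fahlman and Lebiere, 1990) and in plasticity injection (Nikishin et al., 2023). Wang and Lai (2024) fit successive regression residuals by networks with increasing first-layer scales. These methods freeze what was trained earlier, whereas our active neurons all keep training.

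**Notation.** We write $\|\cdot\|_{q,\mu}$ and $\langle\cdot,\cdot\rangle_\mu$ for the $L^q(\mu)$ norm and the $L^2(\mu)$ inner product, and $\|\cdot\|_\infty$ for the supremum over states or state-action pairs. For $f$ defined on a subset of the closed unit ball, $\|f\|_{C^m}$ is the infimum of $\max_{|j|\le m}\sup|\partial^jF|$ over all $C^m$ extensions $F$ to that ball. The relation $a\lesssim b$ means $a\le Cb$, where $C$ depends only on the *problem data*: $\gamma$, $p$, and the objects and constants in Assumptions 4.2 and 4.3. In particular, $C$ does not depend on $\alpha$, $\eta$, the time or the stage.

## 2 Background

### 2.1 Policy Optimization and Actor-Critic

Consider a Markov decision process (MDP) $(\mathcal S,\mathcal A,\gamma,P,r,\mathcal D_0)$ with $\gamma\in(0,1)$. The set $\mathcal X=\mathcal S\times\mathcal A$ is a compact subset of the closed unit ball of $\mathbb R^d$. Write $x=(s,a)$ and $PV(x)=\int V(s')P(ds'|x)$. We assume that $r$ and $PV$ are continuous for all bounded measurable $V$, so that an optimal policy $\pi^*$ exists.

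A policy $\pi$ induces transition operators $P^\pi$ on $\mathcal S$ and $\tilde P^\pi$ on $\mathcal X$. Its value functions and return satisfy

$$
Q^\pi=r+\gamma PV^\pi,\qquad V^\pi=\langle Q^\pi,\pi\rangle,\qquad J(\pi)=\int V^\pi\,d\mathcal D_0,
$$

where $\langle f,\pi\rangle(s)=\int f(s,a)\,\pi(da|s)$. The optimal value functions are $Q^*$ and $V^*$.

Fix a base distribution $\phi$ on $\mathcal X$ with state marginal $\phi_{\mathcal S}$. As in Zhang et al. (2021), the critic is trained under the distribution

$$
\Phi^\pi=(1-\gamma)\sum_{n\ge0}\gamma^n\Big(\tfrac12\phi+\tfrac12\phi_{\mathcal S}\otimes\pi\Big)(\tilde P^\pi)^n.\tag{2.1}
$$

### 2.2 Wasserstein Space

For probability measures $\rho,\rho'$ on $\mathbb R^D$, the distance $W_2(\rho,\rho')$ is the infimum of $(\mathbb E|\theta-\theta'|^2)^{1/2}$ over their couplings. We use this definition without moment conditions. The distances that we need are finite because every neuron moves by a bounded amount.

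## 3 Algorithm

**Mean-field actor-critic.** A neuron has parameter $\theta=(b,w)\in\mathbb R\times\mathbb R^{d+1}=\mathbb R^D$ and output

$$
\sigma(x;\theta)=\beta(b)\,\tilde\sigma\big(w^\top(x,1)\big).
$$

Let $\theta_t$ be the parameter of a random neuron at time $t$, and let $\rho_t$ be its law. We reserve $\mathbb E$ and the unadorned norm $\|\cdot\|$ for the expectation and the $L^2$ norm over this neuron. The critic and its Bellman residual are

$$
Q_t(x)=\alpha\,\mathbb E\,\sigma(x;\theta_t),\qquad \delta_t=Q_t-r-\gamma\tilde P^{\pi_t}Q_t.
$$

With $\Phi_t=\Phi^{\pi_t}$, every active neuron follows

$$
\dot\theta_t=-\frac\eta\alpha\,\big\langle\delta_t,\nabla_\theta\sigma(\cdot;\theta_t)\big\rangle_{\Phi_t}.\tag{3.1}
$$

These are the characteristics of the mean-field TD flow of Zhang et al. (2021). The actor follows their mean-field PPO equation $\partial_t\pi_t=\pi_t\,(Q_t-\langle Q_t,\pi_t\rangle)$, that is,

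$$
\pi_t(da|s)\propto e^{Y_t(s,a)}\pi_0(da|s),\qquad Y_t=\int_0^tQ_\tau\,d\tau.\tag{3.2}
$$

**Release mechanism.** Fix $p\in(0,1)$ and set $p_0=1-p$ and $R_0=1$. For $k\ge1$, set

$$
p_k=2^{-k}p,\qquad T_1=\eta^{1/3},\qquad T_{k+1}=T_k^{3/2},\qquad R_k=T_k^{1/(10(d+1))}.\tag{3.3}
$$

A neuron belongs to group $k\ge0$ with probability $p_k$. Its initial parameter then has law

$$
\nu_k=\mathcal N(0,1)\otimes\mathcal N(0,R_k^2I_{d+1}).
$$

Group $k$ stays at its initial position until time $t_k$ and follows (3.1) afterwards. We take $t_0=t_1=0$ and

$$
t_k=\inf\big\{t\ge\max(T_k,t_{k-1}):\ \|\delta_t\|_{2,\Phi_t}\le1/T_k\big\},\qquad k\ge2.\tag{3.4}
$$

The function $\beta$ will be odd. Thus $Q_0=0$, and a waiting group contributes zero to $Q_t$. The law $\rho_0$ is within total variation distance $p$ of the initialization $\mathcal N(0,I_D)$ used by Zhang et al. (2021).

Between releases, (3.1) and (3.2) form an ordinary differential equation for $(\theta_t-\theta_0,Y_t)$ in a Banach space with the supremum norm. Under Assumption 4.2 its right side is bounded and Lipschitz, because $\pi$ and $\Phi^\pi$ are Lipschitz functions of $Y$ in total variation. It therefore has a unique global $C^1$ solution. Since $t_k\ge T_k\to\infty$ for $k\ge2$, the whole process is defined for all time.

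## 4 Main Result

We first bound the suboptimality of the actor by the accumulated error of the critic, and then bound that error. Throughout, we write

$$
\Delta_t=Q_t-Q^{\pi_t},\qquad e_t=\|\Delta_t\|_{2,\Phi_t},\qquad \mathcal E(T)=\int_0^T\|\Delta_t\|_\infty\,dt.
$$

### 4.1 Convergence of Mean-field PPO

As in (1.1), let $\zeta$ be the mean of $\mathrm{KL}(\pi^*(\cdot|s)\,\|\,\pi_0(\cdot|s))$ under the normalized discounted visitation measure of $\pi^*$ started from $\mathcal D_0$. We also use the quantity

$$
\zeta_T=\sup_{s}\Big(-\log\int e^{T(Q^*(s,a)-V^*(s))}\,\pi_0(da|s)\Big),
$$

which is always finite.

**Theorem 4.1 (Actor).** For any continuous curve $t\mapsto Q_t$ in $C(\mathcal X)$, the policies (3.2) satisfy

$$
\frac1T\int_0^T\big(J(\pi^*)-J(\pi_t)\big)\,dt\le\frac{\min(\zeta,\zeta_T)+2\mathcal E(T)}{(1-\gamma)T},\tag{4.1}
$$

$$
\|V^*-V^{\pi_T}\|_\infty\le\frac{\zeta_T+2\mathcal E(T)}{(1-\gamma)^2T}.\tag{4.2}
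$$

Moreover, for $t'\le t''$,

$$
\int_{t'}^{t''}\|\partial_tQ^{\pi_t}\|_{1,\phi}\,dt\le\|V^*-V^{\pi_{t'}}\|_\infty+\frac1{2(1-\gamma)}\int_{t'}^{t''}\|\Delta_t\|_\infty^2\,dt.\tag{4.3}
$$

*Proof.* Deferred to §A.1.

The first two bounds are continuous-time versions of known error propagation arguments (Azar et al., 2012; Agarwal et al., 2021). The third bounds the total movement of the critic's target. It matters that the critic error enters (4.3) quadratically.

### 4.2 Global Optimality and Convergence at Fixed Scale

Set $m=180(d+1)$. We have not optimized this value.

**Assumption 4.2 (Network).** The function $\beta$ is odd, bounded and not identically zero, and $\beta'$ is bounded and Lipschitz. The function $\tilde\sigma$ is nonconstant, and its derivatives of orders $0,\dots,m+1$ are bounded and continuous.

The choice $\beta=\tilde\sigma=\tanh$ qualifies. The assumption provides constants $B_1,B_2$ such that $\nabla_\theta\sigma(x;\cdot)$ is bounded by $B_1$ and is $B_2$-Lipschitz for all $|x|\le1$.

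**Assumption 4.3 (MDP and sampling).** There are constants $K,c_0>0$ with the following properties.

(i) We have $\|r\|_{C^m}\le K$ and $\|PV\|_{C^m}\le K\|V\|_\infty$ for all bounded measurable $V$.

(ii) Each of $\mathcal S$ and $\mathcal A$ is a finite union of disjoint compact convex sets. Single points are allowed.

(iii) Let $\mathrm{vol}_{\mathcal S}$ and $\mathrm{vol}_{\mathcal A}$ be the sums of the uniform probability measures on these pieces. Then $\phi\ge c_0\,\mathrm{vol}_{\mathcal S}\otimes\mathrm{vol}_{\mathcal A}$, and $\pi_0(\cdot|s)\ge c_0\,\mathrm{vol}_{\mathcal A}$ for all $s$.

Condition (i) is a smooth-MDP condition in the sense of Maran et al. (2024), and it gives $\|Q^\pi\|_{C^m}\lesssim1$ for every $\pi$. Under Assumption 4.2, it follows from parts (i) and (ii) of Assumption 4.3 of Zhang et al. (2021). Indeed, they write $r$ and $P$ as mixtures of neurons whose mixing laws have bounded chi-squared divergence from a Gaussian. By the Cauchy-Schwarz inequality these laws have bounded $m$-th moments, so we may differentiate under the integral. Condition (iii) can be arranged by mixing any $\phi$ and $\pi_0$ with uniform distributions.

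The next lemma shows that a fresh group can represent a small smooth function by a small displacement.

**Lemma 4.4 (Representation by a fresh group).** Under Assumptions 4.2 and 4.3, the following hold for all $f$ with $\|f\|_{C^m}<\infty$.

(i) For $R\ge1$, we have $\|f\|_\infty\lesssim R^{d/2}\|f\|_{2,\phi}+R^{-m}\|f\|_{C^m}$.

(ii) For $k\ge1$, there is a linear map $\mathcal V_k$ from $L^1(\phi)$ to $\mathbb R^D$-valued functions of the neuron that vanish outside group $k$, such that

$$
\|\mathcal V_kf\|\lesssim p_k^{-1/2}R_k^{d+1}\|f\|_{1,\phi},\qquad
\big\|\mathbb E[\nabla_\theta\sigma(\cdot;\theta_0)^\top\mathcal V_kf]-f\big\|_\infty\lesssim R_k^{-m}\|f\|_{C^m}.
$$

The first bound in (ii) holds for all $f\in L^1(\phi)$.

*Proof.* Deferred to §B.

We can now control the critic during one stage. Put $\varepsilon_1=1$, $\varepsilon_k=1/T_k$ for $k\ge2$, and $Z_k=T_k^{1/8}\varepsilon_k$.

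**Theorem 4.5 (Policy evaluation error in one stage).** Under Assumptions 4.2 and 4.3, there is $\eta_0$, depending only on the problem data, such that the following holds for $\alpha\ge\eta\ge\eta_0$. Suppose that $k=1$, or that $k\ge2$ and

$$
T_k\le t_k\le2T_k,\qquad\|\delta_{t_k}\|_{2,\Phi_{t_k}}\le1/T_k,\qquad\mathcal E(t_k)\le1/2.\tag{4.4}
$$

Continue the dynamics on $I_k=[t_k,2T_{k+1}]$ with exactly the groups $0,\dots,k$ active. Then

$$
\sup_{t\in I_k}\alpha\|\theta_t-\theta_{t_k}\|\le Z_k,\qquad
\eta\int_{I_k}e_t^2\,dt\le Z_k^2,\qquad
\int_{I_k}\|\Delta_t\|_\infty\,dt\le T_k^{-1/20}.\tag{4.5}
$$

*Proof.* Deferred to §A.2.

Chaining the stages gives our main result.

**Theorem 4.6 (Exact convergence).** Under Assumptions 4.2 and 4.3, there is $\eta_0$, depending only on the problem data, such that for all $\alpha\ge\eta\ge\eta_0$ the algorithm of §3 has the following properties.

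(i) The critic error is integrable: $\int_0^\infty\|Q_t-Q^{\pi_t}\|_\infty\,dt\le1/2$.

(ii) For every $T>0$,

$$
\frac1T\int_0^T\big(J(\pi^*)-J(\pi_t)\big)\,dt\le\frac{\min(\zeta,\zeta_T)+1}{(1-\gamma)T},\qquad
\|V^*-V^{\pi_T}\|_\infty\le\frac{\zeta_T+1}{(1-\gamma)^2T}.
$$

Here $\zeta_T\lesssim\log(2+T)$, and $\zeta_T\le\log(1/c_0)$ if $\mathcal A$ is finite.

(iii) At most $1+3\log\log(T+3)$ reserve groups are released by time $T$.

(iv) The parameters converge, uniformly over the neurons. Their limit law $\rho_\infty$ satisfies

$$
\alpha\int\sigma(\cdot;\theta)\,\rho_\infty(d\theta)=Q^*\ \text{ on }\mathcal X,\qquad
\frac{\|Q^*\|_\infty}{B_1\alpha}\le W_2(\rho_\infty,\rho_0)\le\frac{2\eta^{1/24}}{\alpha}.
$$

*Proof.* Deferred to §A.3.

Thus learning the critic adds only $1$ to the numerator of the bounds that Theorem 4.1 gives for an exact critic. A single pair $(\alpha,\eta)$ serves every accuracy, so the movement of the representation does not shrink as the accuracy improves.

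The order $1/T$ of the last-iterate bound is sharp for this algorithm. Take $\mathcal S=[0,1/2]$, $\mathcal A=\{0,1/2\}$, $r(s,a)=sa$, a uniform $\pi_0$, and a kernel $P$ that does not depend on $x$. For $T\ge2$ and $s=1/T$, part (i) gives $Y_T(s,1/2)-Y_T(s,0)\le3/2$. Hence $\pi_T(0|s)\ge1/6$ and $V^*(s)-V^{\pi_T}(s)\ge1/(12T)$.

The algorithm need not monitor the Bellman residual, and the groups need not be infinite.

**Corollary 4.7 (Random release times and finite groups).** Make either or both of the following changes.

(a) For $k\ge2$, draw the times $t_k$ independently and uniformly from $[T_k,2T_k]$.

(b) Replace $\nu_k$ by the uniform law on $2M_k$ points $(\pm b_i,w_i)$, where the $(b_i,w_i)$ are independent samples from $\nu_k$. Here $M_k=\lceil T_k^7\rceil$ for $k\ge1$, and $M_0=M_1$.

Then, after enlarging $\eta_0$, the conclusions of Theorem 4.6 hold with probability at least $1-9\eta^{-1/12}$.

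*Proof.* Deferred to §A.4.

## A Proofs of Main Results

### A.1 Proof of Theorem 4.1

Write $\mathcal E=\mathcal E(T)$ and define

$$
G(s)=\int_0^T(V^*-V^{\pi_t})(s)\,dt\ge0,\qquad L_t(s)=\log\int e^{Y_t(s,a)}\pi_0(da|s).
$$

We have $Q^*-Q^{\pi_t}=\gamma P(V^*-V^{\pi_t})$ and $\partial_tL_t=\langle Q_t,\pi_t\rangle=V^{\pi_t}+\langle\Delta_t,\pi_t\rangle$. Integrating in time gives

$$
|Y_T-TQ^*+\gamma PG|\le\mathcal E,\qquad |L_T-TV^*+G|\le\mathcal E.\tag{A.1}
$$

**Proof of (4.1).** The first inequality in (A.1) and the definition of $\zeta_T$ yield

$$
L_T\ge TV^*-\zeta_T-\gamma\|G\|_\infty-\mathcal E.\tag{A.2}
$$

With the second inequality, this gives $\|G\|_\infty\le(\zeta_T+2\mathcal E)/(1-\gamma)$. That is (4.1) with $\zeta_T$.

The Gibbs variational inequality gives $L_T\ge\langle Y_T,\pi^*\rangle-\mathrm{KL}(\pi^*\|\pi_0)$ at each state. By (A.1),

$$
G\le\gamma P^{\pi^*}G+\mathrm{KL}(\pi^*\|\pi_0)+2\mathcal E.
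$$

Iterating this and integrating against $\mathcal D_0$ proves (4.1) with $\zeta$.

**Proof of (4.2).** Since $\langle Y_T,\pi_T\rangle-L_T=\mathrm{KL}(\pi_T\|\pi_0)\ge0$ and $G\ge0$, (A.1) gives $L_T\le T\langle Q^*,\pi_T\rangle+\mathcal E$. By (A.2),

$$
T\big(V^*-\langle Q^*,\pi_T\rangle\big)\le\zeta_T+2\mathcal E+\gamma\|G\|_\infty\le\frac{\zeta_T+2\mathcal E}{1-\gamma}.
$$

The identity $V^*-V^\pi=V^*-\langle Q^*,\pi\rangle+\gamma P^\pi(V^*-V^\pi)$ now gives (4.2).

**Proof of (4.3).** The curve $\pi_t$ is $C^1$ in total variation, uniformly in $s$. Hence $V^{\pi_t}$ and $Q^{\pi_t}$ are $C^1$ in the supremum norm. Differentiating the Bellman equation gives

$$
(I-\gamma P^{\pi_t})\,\partial_tV^{\pi_t}=\mathrm{Cov}_{\pi_t}(Q^{\pi_t},Q_t)
=\mathrm{Var}_{\pi_t}\big(Q^{\pi_t}+\tfrac12\Delta_t\big)-\tfrac14\mathrm{Var}_{\pi_t}(\Delta_t)\ge-\tfrac14\|\Delta_t\|_\infty^2.
$$

Therefore $\partial_tV^{\pi_t}\ge-\|\Delta_t\|_\infty^2/(4(1-\gamma))$. Use $|z|=z+2\max(-z,0)$ and $V^{\pi_{t''}}\le V^*$. For each $s$, it follows that $\int_{t'}^{t''}|\partial_tV^{\pi_t}(s)|\,dt$ is at most the right side of (4.3). Since $|\partial_tQ^{\pi_t}|\le P|\partial_tV^{\pi_t}|$, Fubini's theorem finishes the proof. ∎

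### A.2 Proof of Theorem 4.5

In this proof, $T=T_k$, $\varepsilon=\varepsilon_k$ and $Z=Z_k$. Since $T\ge\eta^{1/3}$, taking $\eta_0$ large makes $T$ large for all $k$ at once. By (3.3),

$$
R_k^{d+1}=T^{1/10},\quad R_{k+1}^{d/2}\le T^{3/40},\quad R_{k-1}^m\le T^{12},\quad R_k^m=T^{18},\quad R_{k+1}^m=T^{27}.\tag{A.3}
$$

We have $\eta=T^3$ if $k=1$, and $1\le\eta=T_2^2\le T^2$ if $k\ge2$. In both cases,

$$
\eta\le T^3,\qquad\frac{\varepsilon^2T_{k+1}}{\eta}\le T^{-1/2},\qquad\frac\varepsilon\eta\le T^{-1},\qquad\eta T^{-9/2}\le\varepsilon^2.\tag{A.4}
$$

Also $p_k^{-1/2}\lesssim(3/2)^k\lesssim\log T$. Lemma 4.4 therefore gives

$$
\|\mathcal V_kf\|\lesssim\Lambda\|f\|_{1,\phi},\qquad\Lambda=T^{1/10}\log T.
$$

**Step 1: a moving comparator.** Define

$$
u_t=\alpha(\theta_t-\theta_{t_k}),\qquad f_t=Q^{\pi_t}-Q_{t_k},\qquad v_t=\mathcal V_kf_t.
$$

Both $u_t$ and $v_t$ are $C^1$ curves in $L^2$ that vanish on the waiting groups. At the start of the stage,

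$$
u_{t_k}=0,\qquad\|v_{t_k}\|\lesssim\Lambda\varepsilon,\qquad\|V^*-V^{\pi_{t_k}}\|_\infty\lesssim\varepsilon\log T.\tag{A.5}
$$

For $k=1$, this holds because $Q_0=0$ and values are bounded. For $k\ge2$, the bound on $v_{t_k}$ follows from $f_{t_k}=-\Delta_{t_k}$, (4.4) and Lemma C.1. The last bound follows from (4.2), (4.4) and Lemma C.3.

Let $t^*$ be the largest time in $I_k$ such that

$$
\|u_t\|\le Z,\qquad\|v_t\|\le Z,\qquad\mathcal E(t)\le1\qquad\text{for all }t\in[t_k,t^*].\tag{A.6}
$$

All three inequalities are strict at $t_k$. In the next steps, all times and time integrals range over $[t_k,t^*]$, an interval of length at most $2T_{k+1}=2T^{3/2}$. Set

$$
E^2=\eta\int e_t^2\,dt,\qquad W=\sup_t\|u_t-v_t\|\le2Z.
$$

**Step 2: movement of the comparator.** Lemma C.2 gives $\|\Delta_t\|_{C^m}\lesssim\eta R_k^m\le T^{21}$. Apply Lemma 4.4(i) with $R=R_{k+1}$, and then Lemma C.1, to obtain

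$$
\|\Delta_t\|_\infty\lesssim T^{3/40}e_t+T^{-6}.\tag{A.7}
$$

Since $\dot v_t=\mathcal V_k\,\partial_tQ^{\pi_t}$, the bounds (4.3), (A.5) and (A.7) give

$$
\int\|\dot v_t\|\,dt\lesssim\Lambda\varepsilon\log T+\Lambda T^{3/20}\eta^{-1}E^2.\tag{A.8}
$$

By (A.4), the coefficient of $E^2$ satisfies

$$
Z\cdot\Lambda T^{3/20}\eta^{-1}\le T^{-5/8}\log T.\tag{A.9}
$$

**Step 3: the linearization error.** Define the function $\omega_t$ on $\mathcal X$ by

$$
\mathbb E\big[\nabla_\theta\sigma(\cdot;\theta_t)^\top(u_t-v_t)\big]=\Delta_t+\omega_t.
$$

Taylor expansion at $\theta_t$ gives

$$
\big\|\mathbb E[\nabla_\theta\sigma(\cdot;\theta_t)^\top u_t]-(Q_t-Q_{t_k})\big\|_\infty\le\frac{B_2\|u_t\|^2}{2\alpha}.
$$

On group $k$ we have $\theta_{t_k}=\theta_0$. Hence Lemma 4.4(ii) gives

$$
\big\|\mathbb E[\nabla_\theta\sigma(\cdot;\theta_t)^\top v_t]-f_t\big\|_\infty\lesssim\frac{\|u_t\|\,\|v_t\|}{\alpha}+R_k^{-m}\|f_t\|_{C^m}.
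$$

Only the groups $0,\dots,k-1$ have moved by time $t_k$, so Lemma C.2 gives $\|f_t\|_{C^m}\lesssim\eta R_{k-1}^m\le T^{15}$. Since $(Q_t-Q_{t_k})-f_t=\Delta_t$, we obtain $\|\omega_t\|_\infty\lesssim Z^2/\alpha+T^{-3}$. Using $\alpha\ge\eta$, $Z^4=T^{1/2}\varepsilon^4$ and (A.4),

$$
\eta\int\|\omega_t\|_\infty^2\,dt\lesssim\frac{Z^4T_{k+1}}\eta+\eta T^{-9/2}\le2\varepsilon^2.\tag{A.10}
$$

**Step 4: the energy estimate.** By (3.1) and Lemma C.1,

$$
\begin{aligned}
\frac12\frac{d}{dt}\|u_t-v_t\|^2
&=-\eta\langle\delta_t,\Delta_t+\omega_t\rangle_{\Phi_t}-\mathbb E\big[(u_t-v_t)^\top\dot v_t\big]\\
&\le-\eta(1-\sqrt\gamma)e_t^2+2\eta e_t\|\omega_t\|_\infty+W\|\dot v_t\|\\
&\le-\frac{\eta(1-\sqrt\gamma)}2e_t^2+\frac{2\eta}{1-\sqrt\gamma}\|\omega_t\|_\infty^2+W\|\dot v_t\|.
\end{aligned}
$$

Integrate, and use (A.5), (A.8), (A.9), (A.10) and $W\le2Z$. This gives

$$
W^2+E^2\lesssim\Lambda^2\varepsilon^2+W\Lambda\varepsilon\log T+(T^{-5/8}\log T)\,E^2.
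$$

For large $T$, the last term is absorbed into the left side. Therefore

$$
W+E\lesssim\varepsilon T^{1/10}\log^2T.\tag{A.11}
$$

In particular, $E\le Z$ for large $T$.

**Step 5: closing the bootstrap.** Since $E\le Z$, (A.9) shows that the last term of (A.8) is at most $E$. Then (A.5), (A.8) and (A.11) give

$$
\sup_t\big(\|u_t\|+\|v_t\|\big)\lesssim\varepsilon T^{1/10}\log^2T.
$$

The left side is thus at most $Z/2$ for large $T$. By (A.7), the Cauchy-Schwarz inequality, (A.11) and (A.4),

$$
\int\|\Delta_t\|_\infty\,dt\lesssim T^{3/40}\Big(\frac{T_{k+1}}\eta\Big)^{1/2}E+T^{-9/2}\lesssim T^{-3/40}\log^2T.
$$

For large $T$, this integral is at most $T^{-1/20}\le1/4$, so $\mathcal E(t^*)\le3/4$.

All inequalities in (A.6) are therefore strict at $t^*$. By continuity, $t^*=2T_{k+1}$, and the estimates above are (4.5). ∎

### A.3 Proof of Theorem 4.6

Enlarge $\eta_0$ so that $\sum_{k\ge1}T_k^{-1/20}\le1/2$. Then also $2T_k\le T_{k+1}$ and $4T_k^{-1/4}<1$.

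We prove by induction on $k$ that Theorem 4.5 applies at stage $k$ and that $\mathcal E(t_k)\le\sum_{1\le j<k}T_j^{-1/20}$. For $k=1$ there is nothing to prove. Suppose that the claim holds for $k$, and consider the continuation on $I_k$. Lemma C.1 gives $\|\delta_t\|_{2,\Phi_t}\le2e_t$. By Markov's inequality, (4.5) and (A.4), the fraction of times $t\in[T_{k+1},2T_{k+1}]$ with $\|\delta_t\|_{2,\Phi_t}>1/T_{k+1}$ is at most

$$
\frac{4T_{k+1}Z_k^2}{\eta}\le4T_k^{-1/4}<1.\tag{A.12}
$$

The algorithm agrees with this continuation until $t_{k+1}$, and the norm of the residual is continuous in time. Hence the infimum in (3.4) is attained at some $t_{k+1}\le2T_{k+1}$. The last bound in (4.5) completes the induction and proves (i).

Part (ii) follows from (i), Theorem 4.1 and Lemma C.3.

For (iii), a group $k\ge2$ released by time $T$ satisfies $(3/2)^{k-1}\log T_1\le\log T$, and $\log T_1\ge1$.

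For (iv), every neuron satisfies $|\dot\theta_t|\le2B_1(\eta/\alpha)\|\Delta_t\|_\infty$. By (i), $\theta_t$ converges uniformly, and so does $Q_t$. By (ii), $Q^{\pi_t}\to Q^*$ uniformly. Thus $\Delta_t$ has a uniform limit, which is zero by (i). The limit network therefore equals $Q^*$.

Since $Q_0=0$, every coupling $(\theta,\theta')$ of $\rho_\infty$ and $\rho_0$ satisfies $\|Q^*\|_\infty\le\alpha B_1\mathbb E|\theta-\theta'|$. This gives the lower bound on $W_2$. The upper bound follows from (4.5) and $\sum_kZ_k\le T_1^{1/8}+1\le2\eta^{1/24}$. ∎

### A.4 Proof of Corollary 4.7

**Change (a).** The continuation on $I_k$ is independent of $t_{k+1}$. If the induction in §A.3 has reached stage $k$, then by (A.12) it fails at $t_{k+1}$ with conditional probability at most $4T_k^{-1/4}$. These probabilities sum to at most $8\eta^{-1/12}$.

**Change (b).** The laws $\nu_k$ enter the proof in three places.

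First, each group has zero output at initialization. This remains true because of the pairing $\pm b_i$.

Second, Lemma C.2 uses that the $m$-th moment of $|w|$ in group $k$ is $\lesssim R_k^m$. By Chebyshev's inequality, the empirical moment is at most twice its mean except with probability $\lesssim1/M_k$.

Third, the laws enter Lemma 4.4(ii). Its norm bound comes from the pointwise estimate (B.5) and is unchanged. The function represented in its second bound is $\int F(y)\,\bar H(x,y)\,dy$, where $\bar H$ is the group average of

$$
H(x,y;\theta)=\frac{\beta'(b)^2\,\tilde\sigma(\xi^\top x+c)\,\chi(\xi/R_k)\,\psi(\xi^\top y+c)\,\mathbf 1\{|c|\le3R_k\}}{c_\beta\,n_k(w)},
$$

in the notation of §B. The function $H$ is even in $b$, is bounded by $CT_k^{1/10}$, and is $CT_k^{1/5}$-Lipschitz in $(x,y)$.

Apply Hoeffding's inequality on a $T_k^{-4}$-net of $\{|x|\le1,\ |y|\le2\}$. The empirical and population averages of $H$ then differ uniformly by $\lesssim T_k^{-3}$, except with probability $\lesssim T_k^{8d}\exp(-T_k^{4/5}/C)$. So the error bound in Lemma 4.4(ii) gains a term $\lesssim T_k^{-3}\|f\|_{1,\phi}$. We use that bound only for $f=f_t$, and $\|f_t\|_{1,\phi}\lesssim1$. Step 3 of §A.2 is therefore unchanged.

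The failure probabilities for (b) sum to $\lesssim T_1^{-7}$, which is at most $\eta^{-1/12}$ for large $\eta$. ∎

## B Proof of Lemma 4.4

The construction is a form of the ridgelet reconstruction formula (Murata, 1996; Candès, 1999; Sonoda and Murata, 2017). We give it in full because we need quantitative bounds.

**Step 1: extension.** The set $\mathcal X$ is a finite union of disjoint compact convex pieces. Each piece has nonempty interior in its affine hull. Extend $f$ from each piece to its hull by Lemma D.1, which is unnecessary for a single point. Then extend it as a constant in the normal directions. Multiply by a smooth cutoff that equals one on this piece, vanishes on the other pieces, and is supported in $\{|y|\le2\}$.

Summing over the pieces gives a function $F$ on $\mathbb R^d$ that depends linearly on $f$. By Assumption 4.3(iii),

$$
\|F\|_{L^q(\mathbb R^d)}\lesssim\|f\|_{q,\phi}\quad(q=1,2),\qquad\|F\|_{W^{m,\infty}(\mathbb R^d)}\lesssim\|f\|_{C^m}.\tag{B.1}
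$$

When $\|f\|_{C^m}<\infty$, the continuous representative of $F$ equals $f$ everywhere on $\mathcal X$.

**Step 2: a mollifier built from neurons.** Let $\Sigma$ be the Fourier transform of $\tilde\sigma$ as a tempered distribution, normalized so that formally $\tilde\sigma(z)=\langle\Sigma,e^{i\lambda z}\rangle$, with the pairing taken in $\lambda$. A bounded nonconstant function is not a polynomial, so $\Sigma$ is not supported at the origin. We can therefore choose $h\in C_c^\infty(\mathbb R\setminus\{0\})$ with $(2\pi)^d\langle\Sigma,|\lambda|^{-d}h\rangle=1$.

Let $\psi$ be the Schwartz function with $\int\psi(c)e^{i\lambda c}dc=h(\lambda)$. Let $\chi\in C_c^\infty(\mathbb R^d)$ be real, supported in the unit ball, and equal to one near zero. Put $\check\chi(y)=\int\chi(\xi)e^{i\xi^\top y}d\xi$, and define

$$
\mathcal K(z)=\iint\chi(\xi)\,\psi(c)\,\tilde\sigma(\xi^\top z+c)\,d\xi\,dc=\big\langle\Sigma,\,h(\lambda)\check\chi(\lambda z)\big\rangle.
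$$

The distribution $h\Sigma$ has finite order and compact support away from zero. Hence $\mathcal K$ is a Schwartz function, and for every multi-index $j$,

$$
\int z^j\mathcal K(z)\,dz=\big\langle\Sigma,\,h(\lambda)|\lambda|^{-d}\lambda^{-|j|}\big\rangle\int y^j\check\chi(y)\,dy.
$$

The last integral equals $(2\pi)^d$ for $j=0$ and vanishes otherwise, because $\chi=1$ near zero. So $\mathcal K$ has integral one, and all its other moments vanish. Replacing $\psi$ by its real part preserves these properties, so we take $\psi$ real.

Let $\mathcal K_R(z)=R^d\mathcal K(Rz)$. Taylor's theorem, the Cauchy-Schwarz inequality and (B.1) give

$$
\sup|F-\mathcal K_R*F|\lesssim R^{-m}\|f\|_{C^m},\qquad\sup|\mathcal K_R*F|\lesssim R^{d/2}\|f\|_{2,\phi}.\tag{B.2}
$$

This proves part (i).

**Step 3: the displacement.** Take $R=R_k$ and write $w=(\xi,c)\in\mathbb R^d\times\mathbb R$. Rescaling $\xi$ and translating $c$ in the definition of $\mathcal K$ gives

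$$
\mathcal K_R*F(x)=\int\tilde\sigma(\xi^\top x+c)\,g(w)\,dw,\qquad
g(w)=\chi(\xi/R)\int F(y)\,\psi(\xi^\top y+c)\,dy.\tag{B.3}
$$

By (B.1), $|g|\lesssim\|f\|_{1,\phi}$. If $|\xi|\le R$, $|y|\le2$ and $|c|>3R$, then $|\xi^\top y+c|\ge|c|/3$. The rapid decay of $\psi$ therefore gives

$$
\int_{|c|>3R}|g(w)|\,dw\lesssim R^{-m}\|f\|_{1,\phi}\le R^{-m}\|f\|_{C^m}.\tag{B.4}
$$

Let $n_k$ be the density of $\mathcal N(0,R^2I_{d+1})$, and let $c_\beta>0$ be the mean of $\beta'(b)^2$ under $\mathcal N(0,1)$. For a neuron of group $k$ with initial parameter $(b,w)$, define

$$
\mathcal V_kf=\Big(\frac{\beta'(b)\,g(w)\,\mathbf 1\{|c|\le3R\}}{p_k\,c_\beta\,n_k(w)},\ 0\Big)\in\mathbb R\times\mathbb R^{d+1}.
$$

On the other groups, set $\mathcal V_kf=0$. On the support of $\mathcal V_kf$ we have $|w|^2\le10R^2$, so $n_k(w)\gtrsim R^{-d-1}$. Thus

$$
|\mathcal V_kf|\lesssim p_k^{-1}R^{d+1}\|f\|_{1,\phi}.\tag{B.5}
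$$

Since group $k$ has mass $p_k$, the first bound in (ii) follows. Finally,

$$
\mathbb E\big[\nabla_\theta\sigma(x;\theta_0)^\top\mathcal V_kf\big]=\int_{|c|\le3R}\tilde\sigma(\xi^\top x+c)\,g(w)\,dw,
$$

so (B.2), (B.3) and (B.4) give the second bound. ∎

## C Technical Results

**Lemma C.1.** For all $t$ and all bounded $f$,

$$
\langle\delta_t,\Delta_t\rangle_{\Phi_t}\ge(1-\sqrt\gamma)e_t^2,\qquad(1-\sqrt\gamma)e_t\le\|\delta_t\|_{2,\Phi_t}\le2e_t,\qquad\|f\|_{2,\phi}^2\le\frac{2\|f\|_{2,\Phi_t}^2}{1-\gamma}.
$$

*Proof.* By (2.1), $\Phi_t\ge(1-\gamma)\phi/2$ and $\gamma\Phi_t\tilde P^{\pi_t}\le\Phi_t$. The first fact gives the last claim. The second fact and Jensen's inequality give $\|\gamma\tilde P^{\pi_t}f\|_{2,\Phi_t}\le\sqrt\gamma\|f\|_{2,\Phi_t}$. The other claims then follow from $\delta_t=(I-\gamma\tilde P^{\pi_t})\Delta_t$. ∎

**Lemma C.2.** Suppose that $\alpha\ge\eta$, that $\mathcal E(t)\le1$, and that only the groups $0,\dots,k$ have moved by time $t$. Then $\|Q_t\|_{C^m}\lesssim\eta R_k^m$.

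*Proof.* By (3.1) and Lemma C.1, every neuron satisfies $|\theta_t-\theta_0|\le2B_1\eta/\alpha\le2B_1$. For $|j|\le m$ and $|x|\le1$, Assumption 4.2 gives $|\nabla_\theta\partial_x^j\sigma(x;\theta)|\lesssim(1+|w|)^m$. We have $Q_t=\alpha\,\mathbb E[\sigma(\cdot;\theta_t)-\sigma(\cdot;\theta_0)]$, and the integrand vanishes on the groups that have not moved. Hence

$$
|\partial_x^jQ_t(x)|\lesssim\eta\sum_{i\le k}p_i\int(1+|w|)^m\,d\nu_i\lesssim\eta R_k^m.\qquad∎
$$

**Lemma C.3.** Under Assumption 4.3, $\zeta_T\lesssim\log(2+T)$. If $\mathcal A$ is finite, then $\zeta_T\le\log(1/c_0)$.

*Proof.* Fix $s$, a maximizer $a^*$ of $Q^*(s,\cdot)$, and the convex piece $A$ of $\mathcal A$ that contains $a^*$. The set $a^*+(A-a^*)/(1+T)$ has $\pi_0(\cdot|s)$-measure at least $c_0(1+T)^{-d}$. Since $Q^*$ is Lipschitz, $V^*(s)-Q^*(s,\cdot)\lesssim1/(1+T)$ on this set. This gives the first claim. For finite $\mathcal A$, use $\pi_0(\{a^*\}|s)\ge c_0$. ∎

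## D Auxiliary Lemma

**Lemma D.1 (Stein, 1970, Chapter VI, Theorem 5).** Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain, for example a bounded open convex set. There is a single linear extension operator that maps $W^{j,q}(\Omega)$ boundedly into $W^{j,q}(\mathbb R^n)$ for all integers $j\ge0$ and all $1\le q\le\infty$.

## E Conclusions and Limitations

Releasing a small reserve of neurons makes mean-field AC converge exactly, at the rate given by an exact critic, with fixed $\alpha$ and $\eta$ and without restarts.

The result has four limitations.

- It needs $O(d)$ derivatives of the activation and a regular domain, so it does not cover every setting allowed by Zhang et al. (2021).
- The threshold $\eta_0$ depends on the dimension, and we have not made it explicit.
- Since $\alpha$ is a large constant, the representation moves by a fixed but small amount. We claim no separation from kernel methods.
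- The updates run in continuous time and use exact expectations.

It remains open whether the flow converges exactly at fixed $\alpha$ when all neurons are active from the start.
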